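\documentclass{scrartcl}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\eps}{\varepsilon}

\title{Self-Stable Choice and the Number of Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Self-stable social choice avoids Arrow's impossibility by allowing ties, and the familiar self-stable Condorcet extensions return arbitrarily many winners even for three voters. We determine how many winners are needed when a fixed electorate has linear preferences and feasible sets may have any finite size. For $2q-1$ or $2q$ voters, we construct a self-stable, neutral, and Pareto-optimal Condorcet extension that satisfies independence of irrelevant alternatives (IIA) and never returns more than $\binom{2q-1}{q}$ alternatives. Anonymity is not required. No set-rationalizable Condorcet extension obeys a smaller bound. For an arbitrary simple game in place of majority rule, the optimal bound is the least order of a sign-nonsingular matrix whose rows represent winning coalitions. It follows that every self-stable, neutral, and Pareto-optimal social choice function that satisfies IIA and returns at most $k$ winners gives a veto to some coalition of at most $1+\log_2k$ voters. This is tight up to a factor of two.
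\end{abstract}

\noindent\textbf{Keywords: }Social Choice Theory, Self-Stability, Set-Rationalizability, Condorcet Extensions, Veto Power, Sign-Nonsingular Matrices\\
\noindent\textbf{JEL Classification Codes: }C71, D71

\section{Introduction}

A \emph{social choice function (SCF)} uses the preferences of a group of voters to select a non-empty set of winners from each feasible set of alternatives. One would like there to be few winners, and one would like the winners of different feasible sets to fit together. These demands pull in opposite directions. Suppose that three voters have the rankings $abc$, $bca$, and $cab$, that pairs are decided by majority, and that the withdrawal of losers must not affect the outcome. No single alternative can be the outcome for $\{a,b,c\}$, as it loses one of its pairwise contests. Nor can two alternatives, as one of them beats the other. So all three have to win.

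If there must always be a single winner, invariance under the withdrawal of losers amounts to the maximization of a linear order, and Arrow's theorem \cite{Arrow} leaves only dictatorships. Admitting ties, while still maximizing a relation on alternatives, leads to a family of results in which vetoers take the place of the dictator (see, e.g., \cite{MS,Nakamura}). Brandt and Harrenstein \cite{BH} found a way out by maximizing a relation on \emph{sets} of alternatives. They showed that such \emph{set-rationalizability} is equivalent to invariance under the withdrawal of losers, a condition they call~$\ha$. Together with an expansion condition~$\hg$, it characterizes the \emph{self-stable} choice functions. The top cycle, the minimal covering set, and the bipartisan set are self-stable Condorcet extensions.

How much of an escape this is depends on the size of the ties. Brandt, Brill, Seedig, and Suksompong \cite{BBSS} proved that every self-stable tournament solution selects, on average, at least half of the alternatives. Brandt \cite{Brandt26} recently showed that only the bipartisan set attains this bound for tournaments of every order. These results concern SCFs that depend on nothing but the majority relation. They leave open whether large ties are a consequence of self-stability itself, and what remains of Arrow's theorem between one winner and arbitrarily many.

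In this paper, we answer both questions for a fixed number of voters with linear preferences over an infinite universe of alternatives. We find that the number of winners need not grow with the number of alternatives at all. For $2q-1$ or $2q$ voters, there is a self-stable Condorcet extension that never returns more than $\binom{2q-1}{q}$ alternatives. It is neutral and Pareto-optimal and satisfies independence of irrelevant alternatives (IIA). Thus, three winners suffice for three voters and ten for five. The bound is exact: every set-rationalizable SCF that always includes the Condorcet winner sometimes returns at least that many alternatives. Our SCF treats the voters asymmetrically, but it can be made anonymous at the price of a larger bound that still depends only on the number of voters.

This is a special case of a characterization that covers all simple games. The least number of winners is the least order of a \emph{sign-nonsingular} zero-one matrix whose columns are assigned to voters in such a way that every row represents a winning coalition. Matrices of this kind originate in qualitative comparative statics \cite{BMQ,BS}. Here they arise from choice consistency alone. The optimal bound is the same for set-rationalizability as for self-stability.

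As a consequence, we obtain an Arrovian theorem for self-stability. If a self-stable, neutral, and Pareto-optimal SCF satisfies IIA and never returns more than $k$ alternatives, then some coalition of at most $1+\log_2k$ voters has a veto. This is tight up to a factor of two. With at most two winners there is an individual vetoer, and with at most six there is a vetoing coalition of at most two voters. With seven there need not be.

The closest bounds we know of concern a single feasible set. The majority relation of an odd number $n$ of voters has a dominating set of size $O(n\log n)$ \cite{ABKKW}, and this order is optimal \cite{AY}. By a theorem of Song, Nguyen, and Lin, there is always a set of at most five alternatives such that no majority prefers one outsider to all of them (see \cite{CRW}). Neither result relates the sets selected from different feasible sets, and our lower bound shows that doing so for dominating sets has an exponential cost (see Remark~\ref{rem:dom}). A different trade-off, between weak forms of expansion consistency and of resoluteness, is studied by Holliday et al.\ \cite{HNPZ}.

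\section{Preliminaries}

Let $U$ be an infinite universe of \emph{alternatives}. The \emph{feasible sets} are its finite non-empty subsets. A \emph{choice function} $S$ maps each feasible set $A$ to a non-empty set $S(A)\subseteq A$. It is \emph{set-rationalizable} if there is a relation on feasible sets under which, for every $A$, the only maximal non-empty subset of $A$ is $S(A)$. A non-empty set $X$ is \emph{$S$-stable} in $A$ if $X=\{a\in A: a\in S(X\cup\{a\})\}$, and $S$ is \emph{self-stable} if $S(A)$ is always the unique inclusion-minimal $S$-stable set in~$A$. We use these notions only through the following conditions on all feasible sets $A$ and $B$:
\begin{gather}
\tag{$\ha$}\text{if $S(A)\subseteq B\subseteq A$ then $S(B)=S(A)$,}\\[1ex]
\tag{$\hg$}\text{if $S(A)=S(B)$ then $S(A\cup B)=S(A)$.}
\end{gather}

\begin{theorem}[Brandt and Harrenstein \cite{BH}]
Set-rationalizability is equivalent to~$\ha$, and self-stability is equivalent to the conjunction of $\ha$ and~$\hg$.
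\end{theorem}

The set of \emph{voters} is $N=\{1,\dots,n\}$. A \emph{profile} $R$ consists of a linear order $\succ_i$ on $U$ for each voter~$i$. An \emph{SCF} $f$ assigns a choice function $f(R,\cdot)$ to each profile, and is set-rationalizable or self-stable if all these choice functions are. It satisfies \emph{IIA} if $f(R,A)$ depends only on the restriction of $R$ to $A$. It is \emph{Pareto-optimal} if it never chooses an alternative to which all voters prefer some other feasible alternative. It is \emph{neutral} if it commutes with permutations of the alternatives, and \emph{anonymous} if it is invariant under permutations of the voters. For a positive integer $k$, we say that $f$ is \emph{$k$-bounded} if $|f(R,A)|\le k$ for all $R$ and~$A$.

A \emph{simple game} is a non-empty family $\W$ of non-empty subsets of $N$, the \emph{winning coalitions}, that is closed under supersets. Disjoint coalitions may both be winning. The game is \emph{strong} if $K\in\W$ or $N\setminus K\in\W$ for every $K\subseteq N$. Given a profile, the \emph{$\W$-core} of $A$ is
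\[
\bigl\{a\in A:\ \{i\in N: b\succ_i a\}\notin\W\text{ for all }b\in A\bigr\}.
\]
An SCF \emph{respects} $\W$ if its choice sets always contain the $\W$-core. It \emph{extends} $\W$ if it returns exactly the $\W$-core whenever the latter is non-empty. The core of the \emph{majority game} $\M_n=\{K\subseteq N:|K|\ge n/2\}$ consists of the \emph{Condorcet winner}, if there is one, i.e., the alternative that beats every other by a strict majority. The SCFs that extend $\M_n$ are the \emph{Condorcet extensions}.

A \emph{hypergraph} $(V,E)$ consists of a finite set $V$ of vertices and a set $E$ of non-empty subsets of $V$, its edges. It is \emph{2-colorable} if some map $V\to\{+1,-1\}$ takes both values on every edge.

\section{Councils}

We first introduce the invariant of a simple game that will turn out to be its optimal number of winners, and compute it for majority games.

\begin{definition}
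A hypergraph $(V,E)$ is \emph{sign-nonsingular of order $k$} if $|V|=|E|=k\ge1$ and, for every non-zero $t\in\R^V$, there is an edge on which $t$ is not identically zero and is either everywhere non-negative or everywhere non-positive.
\end{definition}

If this holds, every real matrix with positive entries at the positions $(e,v)$ with $v\in e$, and zeros elsewhere, has trivial kernel. This is the usual meaning of sign-nonsingularity for the incidence matrix \cite{BS}. Taking $t\in\{+1,-1\}^V$ shows that a sign-nonsingular hypergraph is not 2-colorable. The following partial converse is essentially due to Seymour \cite{Seymour}.

\begin{lemma}\label{lem:seymour}
Let $(V,E)$ be a hypergraph that is not 2-colorable and in which any $j$ edges cover at least $j$ vertices, for every $j$. Then there is $E'\subseteq E$ such that $(\bigcup E',E')$ is sign-nonsingular.
\end{lemma}

\begin{proof}
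Let $E'\subseteq E$ be inclusion-minimal among the subfamilies that are not 2-colorable, and let $V'=\bigcup E'$. Suppose that a non-zero $t\in\R^{V'}$ either vanishes or takes both signs on each edge in $E'$. The edges on which $t$ vanishes form a proper subfamily of $E'$ and can be 2-colored. Recoloring every vertex $v$ with $t_v\neq0$ by the sign of $t_v$ then yields a 2-coloring of $E'$, a contradiction. So $(V',E')$ has the required sign property. In particular, its incidence matrix has trivial kernel, and $|E'|\ge|V'|$. The reverse inequality holds by assumption.
\end{proof}

\begin{definition}
A \emph{council} for a simple game $\W$ is a sign-nonsingular hypergraph $(V,E)$ along with a map $\lambda:V\to N$ such that $\lambda(e)\in\W$ for all $e\in E$. We write $\sigma(\W)$ for the least order of a council for $\W$, with $\sigma(\W)=\infty$ if there is none.
\end{definition}

We refer to the vertices of a council as \emph{seats} and to its edges as \emph{committees}. Seat $v$ is held by voter $\lambda(v)$, and a voter may hold several seats or none.

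\begin{example}\label{ex:triangle}
Give each of three voters one seat and let each pair of seats be a committee. If $t_1>0$ and $t$ changes sign on both $\{1,2\}$ and $\{1,3\}$, then $t$ is negative on $\{2,3\}$. By symmetry, this hypergraph is sign-nonsingular, and so it is a council of order three for~$\M_3$.
\end{example}

For larger electorates we obtain councils from decision trees, much as in the study of minimal non-2-colorable hypergraphs and minimal unsatisfiable formulas \cite{AL}. A \emph{weighted majority game without ties} is given by non-negative weights on the voters such that no coalition has exactly half of the total weight. Its winning coalitions are those with more than half.

\begin{lemma}\label{lem:sigma}
Let $\W$ be a simple game.
\begin{enumerate}
\item[(i)] $\sigma(\W)$ is finite if and only if $\W$ is strong.
\item[(ii)] If $\W$ is a weighted majority game without ties, $\sigma(\W)$ is the number of its minimal winning coalitions.
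\item[(iii)] $\sigma(\M_n)=\binom{2q-1}{q}$, where $q=\lceil n/2\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the lower bounds, take a council and a coalition $K$, and color each seat according to whether its holder belongs to $K$. Some committee $e$ is monochromatic, so
\[
\lambda(e)\subseteq K\quad\text{or}\quad\lambda(e)\subseteq N\setminus K.
\]
Hence $\W$ is strong. In (ii), if $K$ is minimal winning, $N\setminus K$ is not winning, and thus $\lambda(e)=K$. In (iii), if $K$ is a $q$-element subset of $\{1,\dots,2q-1\}$, then $\lambda(e)\in\{K,N\setminus K\}$. In both cases, different sets $K$ require different committees.

For the upper bounds, let $\W$ be strong. Starting from $(P,Q)=(\emptyset,\emptyset)$, place the voters $1,2,\dots$ one at a time into $P$ or $Q$, and stop as soon as one of the two sets is winning. As $\W$ is strong, this happens after at most $n$ steps. The possible runs form a binary tree with nodes $(P,Q)$. Call $(Q,P)$ the \emph{mirror image} of $(P,Q)$. Only the root is its own mirror image.

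Let $\mathcal C$ be the set of winning coalitions with which a run can end, and let $r=|\mathcal C|$. Each $C\in\mathcal C$ contains the last voter placed and therefore occurs at exactly two leaves, which are mirror images. The tree thus has $2r$ leaves and $2r-1$ inner nodes. Let the seats be the inner nodes, with mirror images identified, each held by the voter who is placed next. There are $r$ seats. For $C\in\mathcal C$, let the committee $e_C$ consist of the seats at which the members of $C$ are placed in a run that ends with $C$. Then $\lambda(e_C)=C$, and there are $r$ committees.

Now consider a non-zero vector $t$ on the seats, and choose a seat $v$ with $t_v\ne0$ and $\lambda(v)$ minimal. We may assume that $t_v>0$. Follow a run to a node that represents $v$. On all earlier seats of this run, $t$ vanishes. From $v$ on, place the current voter into $P$ if $t$ is non-negative at the current seat, and into $Q$ otherwise. If the run ends with $P$ winning, $t$ is non-negative on $e_P$ and $v\in e_P$. If it ends with $Q$ winning, $t$ is non-positive on $e_Q$ and negative at the last seat of the run, which belongs to $e_Q$. So we have a council of order $r$, which proves~(i).

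For (ii), number the voters by non-increasing weight. The last member of each $C\in\mathcal C$ is then a lightest one, and $C$ is not winning without this member. So $C$ is minimal winning. For (iii), every run stops within $2q-1$ steps, so each $C\in\mathcal C$ is a $q$-element subset of $\{1,\dots,2q-1\}$.
\end{proof}

\section{Bounded Self-Stable Choice}

The main result of this section is that every council of order $k$ gives rise to a $k$-bounded self-stable SCF. Each seat has an aspiration level, and each committee nominates the alternative that best meets the aspirations of its members. The levels are set so that every committee is just satisfied. Sign-nonsingularity guarantees that this can be done in exactly one way.

Fix a council $(V,E,\lambda)$ of order $k$. For the moment, suppose that each voter $i$ has a utility function $u_i$, write $u_v$ for $u_{\lambda(v)}$, and let $\eps>0$. Given \emph{aspiration levels} $t\in\R^V$, the \emph{score} of alternative $x$ in committee $e$ is
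\[
s_e(x,t)=\min_{v\in e}\bigl(u_v(x)-t_v\bigr)+\eps\sum_{v\in e}\bigl(u_v(x)-t_v\bigr).
\]
The next lemma is a global inversion result in the tradition of Gale and Nikaido \cite{GN}.

\begin{lemma}\label{lem:levels}
For every feasible set $A$, there is exactly one $t\in\R^V$ such that
\begin{equation}\label{eq:balance}
\max_{x\in A}s_e(x,t)=0\qquad\text{for all }e\in E.
\end{equation}
\end{lemma}

\begin{proof}
The left-hand sides define a continuous map $F:\R^V\to\R^E$. Let $t\ne t'$. After exchanging $t$ and $t'$ if necessary, there is a committee $e$ on which $t-t'$ is non-negative and not identically zero. Then $s_e(x,t)<s_e(x,t')$ for all $x$, and so $F_e(t)<F_e(t')$. Hence $F$ is injective. Since $|V|=|E|$, its image is open by invariance of domain.

Let $F^0$ be the same map for the case that all utilities are zero. It is continuous, injective, and positively homogeneous, so $\|F^0(t)\|\ge c\|t\|$ for some $c>0$. As $F-F^0$ is bounded, $\|F(t)\|\to\infty$ when $\|t\|\to\infty$. The image of $F$ is therefore also closed, and $F$ is a bijection.
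\end{proof}

The \emph{nominee} of committee $e$ in $A$ is voter~1's favorite among the alternatives $x\in A$ with $s_e(x,t)=0$, where $t$ solves~\eqref{eq:balance}.

It remains to dispense with cardinal utilities. Ranks will not do, because they change when alternatives are removed. Given $R$ and $A$, list the numbers $u_i(x)$ with $i\in N$ and $x\in A$ by increasing $i$ and, for each $i$, from the worst to the best alternative according to~$\succ_i$. We call $u$ \emph{$\theta$-steep} on $A$ if the first number is at least $1$ and each further number is at least $\theta$ times its predecessor. Such utilities exist, and they remain $\theta$-steep on subsets of~$A$.

\begin{lemma}\label{lem:ordinal}
There is a number $\theta\ge2$, depending only on $k$, with the following property. For all $R$ and $A$ there are alternatives $(x_e)_{e\in E}$ that are the nominees in $A$ whenever $u$ is $\theta$-steep on $A$ and $\eps$ is sufficiently small given~$u$.
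\end{lemma}

\begin{proof}
For $v\in e$, let
\[
\ell_{e,v}(x,t)=u_v(x)-t_v+\eps\sum_{w\in e}\bigl(u_w(x)-t_w\bigr),
\]
so that $s_e=\min_{v\in e}\ell_{e,v}$. A \emph{guess} specifies an alternative $x_e\in A$ and a seat $v_e\in e$ for each committee $e$. By sign-nonsingularity, the linear equations $\ell_{e,v_e}(x_e,t)=0$ for $e\in E$ have a non-zero determinant $\Delta(\eps)$ and hence a unique solution $t$. The determinant is a polynomial in $\eps$ that does not involve $u$. By Lemma~\ref{lem:levels}, the alternatives $x_e$ are the nominees if and only if, for some choice of the seats $v_e$, this solution satisfies
\[
s_e(x_e,t)=0,\qquad s_e(y,t)\le0,\qquad\text{and}\qquad s_e(y,t)<0\ \text{ if }y\succ_1x_e
\]
for all $e\in E$ and $y\in A$. Whether it does is determined by the signs of the numbers $\ell_{e,v}(y,t)$.

By Cramer's rule, $\Delta(\eps)\,\ell_{e,v}(y,t)$ is a polynomial in $\eps$ whose coefficients are linear forms in the utilities $u_i(x)$. These forms depend only on the guess and on $e$, $v$, and $y$. Their coefficients are integers whose absolute values are bounded by a constant $c$ that depends only on $k$. Let $\theta=c+2$. If $u$ is $\theta$-steep, a non-zero form of this kind has the sign of the coefficient of the last utility in the list that occurs in it, because $c(\theta^{-1}+\theta^{-2}+\cdots)<1$. For small $\eps$, a non-zero polynomial has the sign of its lowest non-zero coefficient. So the finitely many relevant signs are the same for all $\theta$-steep $u$ and sufficiently small~$\eps$.
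\end{proof}

\begin{definition}
The \emph{council rule} of $(V,E,\lambda)$ is the SCF $f$ with $f(R,A)=\{x_e:e\in E\}$, where the alternatives $x_e$ are as in Lemma~\ref{lem:ordinal}.
\end{definition}

\begin{theorem}\label{thm:upper}
The council rule of a council of order $k$ for $\W$ is $k$-bounded, self-stable, neutral, and Pareto-optimal, satisfies IIA, and extends~$\W$.
\end{theorem}

\begin{proof}
There are $k$ committees, so $f$ is $k$-bounded. Its definition refers neither to alternatives outside $A$ nor to the names of alternatives, which yields IIA and neutrality. If all voters prefer $y$ to $x$, then $s_e(y,t)>s_e(x,t)$ for all $e$ and $t$, which yields Pareto-optimality.

For self-stability, fix $R$ and feasible sets $A$ and $B$. Choose $u$ to be $\theta$-steep on $A\cup B$ and $\eps$ small enough for all subsets of $A\cup B$. If $f(R,A)\subseteq B\subseteq A$, the solution of \eqref{eq:balance} for $A$ is also a solution for $B$. By uniqueness, $A$ and $B$ have the same aspiration levels, and hence each committee has the same nominee in both. This proves $\ha$. If $f(R,A)=f(R,B)=X$, this argument shows that $A$, $X$, and $B$ have the same aspiration levels and the same nominees. These levels also solve \eqref{eq:balance} for $A\cup B$, again with the same nominees. This proves~$\hg$.

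Finally, let $a$ be in the $\W$-core of $A$ and put $t_v=u_v(a)$ for all $v$. Then $s_e(a,t)=0$ for all $e$. Consider $y\in A\setminus\{a\}$. As $\lambda(e)$ is winning, one of its members prefers $a$ to $y$, and so $\min_{v\in e}(u_v(y)-t_v)<0$. For small $\eps$, we have $s_e(y,t)<0$. Thus $t$ solves \eqref{eq:balance} and $f(R,A)=\{a\}$. In particular, $a$ is the only element of the core.
\end{proof}

\begin{example}
Let $A=\{0,\dots,2j\}$ with $j\ge1$ and consider the following rankings, from best to worst.
\[
\begin{array}{cl}
\text{voter}&\text{ranking}\\\midrule
1&0,\ 1,\ \dots,\ 2j\\
2&j,\ 2j,\ j-1,\ 2j-1,\ \dots,\ 1,\ j+1,\ 0\\
3&j+1,\ \dots,\ 2j,\ 0,\ 1,\ \dots,\ j
\end{array}
\]
Each alternative $a$ beats $a+1,\dots,a+j$ modulo $2j+1$ by two votes to one. By symmetry, every neutral SCF that depends only on the majority margins within $A$ returns all $2j+1$ alternatives. This includes the top cycle, the minimal covering set, and the bipartisan set. The rule of the council in Example~\ref{ex:triangle} returns only three, however large $j$ is.
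\end{example}

\section{Bounded Set-Rationalizable Choice}

We now show that council rules cannot be improved upon, even if only $\ha$ is required. The idea is to let the alternatives be the points of a fine grid that lie below a suitable surface in $\R^n$. A set-rationalizable choice function that uses only ordinal information cannot select a set that can be shifted both forward and backward without crossing the surface. We design the surface so that every obstruction to such a shift contains a council.

Fix a simple game $\W$ and a positive integer $k$. A \emph{grid} is a product $Y_1\times\dots\times Y_n$ of finite non-empty subsets of $\R$. We regard its points as alternatives, with $x\succ_iy$ if $(x_i,x_1,\dots,x_n)$ is lexicographically greater than $(y_i,y_1,\dots,y_n)$. A choice function on the non-empty subsets of a grid is \emph{admissible} if it satisfies $\ha$, never chooses more than $k$ points, and always includes the $\W$-core.

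A bijection $\varphi:A\to A'$ between sets of points is a \emph{similarity} if it is of the form $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where each $\varphi_i$ is strictly increasing on the $i$th coordinates of $A$. Similarities preserve all preferences. A choice function $S$ on a grid is \emph{invariant} if $S(\varphi(A))=\varphi(S(A))$ for all similarities between subsets of the grid with at most $2k$ points.

Invariance can be assumed without loss of generality, by a use of Ramsey theory that goes back at least to Yao \cite{Yao}. We need the product Ramsey theorem \cite{GRS}: for all $s_1,\dots,s_n$, $c$, and $m$, if $Y_1,\dots,Y_n$ are sufficiently large finite sets and the tuples $(Z_1,\dots,Z_n)$ with $Z_i\subseteq Y_i$ and $|Z_i|=s_i$ are colored with $c$ colors, then there are $m$-element sets $Y_i'\subseteq Y_i$ such that all tuples with $Z_i\subseteq Y_i'$ have the same color.

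\begin{lemma}\label{lem:ramsey}
If every grid has an admissible choice function, then every grid has an admissible and invariant one.
\end{lemma}

\begin{proof}
Take an admissible choice function $S$ on a very large grid. Color each subgrid $Z_1\times\dots\times Z_n$ with $|Z_i|=s_i$ by the restriction of $S$ to its subsets, transported to $\prod_i\{1,\dots,s_i\}$ by the unique similarity. The number of colors depends only on $s_1,\dots,s_n$. Applying the product Ramsey theorem successively to all $(s_1,\dots,s_n)\in\{1,\dots,2k\}^n$ yields a subgrid of any desired shape on which all these colorings are constant. A similarity between two sets of at most $2k$ points extends to the grids that they span, so $S$ is invariant on this subgrid. Admissibility and invariance are preserved when $S$ is transported from there to any other grid of the same shape.
\end{proof}

Next we construct the surface. For $x\in\R^n$, let
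\[
\mu(x)=\max_{i\in N}x_i,\qquad
\omega(x)=\max_{K\in\W}\,\min_{i\in K}x_i,\qquad
e(x)=\{(i,x_i): i\in N,\ -1<x_i<1\}.
\]
Both $\mu$ and $\omega$ are continuous and non-decreasing in each coordinate, and $\omega\le\mu$. Moreover, $\omega(x)>r$ if and only if $\{i:x_i>r\}\in\W$. The surface is the cone $\mu+\omega=0$ with a generic bump at its apex.

\begin{lemma}\label{lem:surface}
There is a continuous function $\beta:\R^n\to\R$ such that, with $G=\mu+\omega-\beta$, the following hold.
\begin{enumerate}
\item[(i)] $\beta$ is non-increasing in each coordinate, and $\beta(x)=0$ if $\mu(x)\ge1$.
\item[(ii)] Where $\mu(x)<1$, $\beta$ is positive and strictly decreasing in each coordinate that lies in $(-1,1)$.
\item[(iii)] Call $x$ \emph{critical} if $G(x)=0$ and $\mu(x)<1$. If $x$ is critical, $\{i:-1<x_i<1\}\in\W$.
\item[(iv)] If $j\le k$ and $x^1,\dots,x^j$ are critical points with distinct sets $e(x^1),\dots,e(x^j)$, then the union of these sets has at least $j$ elements.
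\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar x$ result from $x$ by truncating every coordinate to $[-1,1]$. For a real polynomial $p$ in $n$ variables of degree at most $k$, put
\[
\beta(x)=\bigl(1+p(\bar x)\bigr)\prod_{i\in N}(1-\bar x_i).
\]
These polynomials form a vector space of some finite dimension $D$. For all $p$ in a neighborhood of zero, $|p|$ and all $|\partial_ip|$ are at most $1/4$ on $[-1,1]^n$. The derivative of $(1+p(z))(1-z_i)$ with respect to $z_i$ is then at most $1/2-3/4<0$ on this cube, and (i) and (ii) follow. If $x$ is critical, $\omega(x)=\beta(x)-\mu(x)>-1$, which gives~(iii).

For (iv), observe that $-1<\omega(x)\le\mu(x)<1$ for critical $x$, so truncation changes neither $\omega(x)$ nor $\mu(x)$. Hence $\bar x$ is a zero of $G$ in $[-1,1)^n$ with $e(\bar x)=e(x)$. Let $T_j$ be the set of tuples $(z^1,\dots,z^j)$ of distinct points of $[-1,1)^n$ with $|e(z^1)\cup\dots\cup e(z^j)|<j$. It suffices to choose $p$ so that, for $1\le j\le k$, no tuple in $T_j$ consists of zeros of~$G$.

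Every coordinate of a tuple in $T_j$ is either $-1$ or one of at most $j-1$ real parameters. So $T_j$ is a semialgebraic set of dimension at most $j-1$. For a fixed tuple, the equations $G(z^1)=\dots=G(z^j)=0$ prescribe the values of $p$ at $j$ distinct points. By interpolation, they define an affine space of polynomials of dimension $D-j$. The pairs of a tuple and a polynomial that satisfy these equations thus form a semialgebraic set of dimension at most $(j-1)+(D-j)<D$. Its projection to the space of polynomials also has dimension less than $D$ (for these rules on dimensions of fibers and projections, see \cite[Chapter~4]{vdD}). The $k$ projections do not cover a neighborhood of zero, so a suitable $p$ exists.
\end{proof}

\begin{theorem}\label{thm:lower}
If $k<\sigma(\W)$, there is a grid that has no admissible choice function.
\end{theorem}

\begin{proof}
Assume for contradiction that every grid has one. By Lemma~\ref{lem:ramsey}, for each positive integer $m$ there is an admissible and invariant choice function $S_m$ on the grid $L_m=(2^{-m}\mathbb Z\cap[-2,2])^n$. With $G$ as in Lemma~\ref{lem:surface}, let
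\[
A_m=\{x\in L_m:G(x)\le0\}.
\]
The origin $0$ belongs to $A_m$. Write $S_m(A_m)=\{z_m^1,\dots,z_m^k\}$, with repetitions if necessary. After passing to a subsequence, each $z_m^l$ converges to a point $x^l$ with $G(x^l)\le0$.

Consider the hypergraph whose edges are the sets $e(x^l)$ with $x^l$ critical, and let vertex $(i,r)$ be held by voter $i$. If it were not 2-colorable, Lemma~\ref{lem:seymour} and parts (iii) and (iv) of Lemma~\ref{lem:surface} would yield a council for $\W$ of order at most $k$. So there is a map $\chi:N\times(-1,1)\to\{+1,-1\}$ that takes both values on every edge.

\medskip\noindent\emph{Step 1: Two shifts.}
Choose $\rho\in(1,2)$ different from all $|x_i^l|$ and define directions
\[
d_i(r)=\begin{cases}
0&\text{if }|r|>\rho,\\
+1&\text{if }1\le r<\rho,\\
\chi(i,r)&\text{if }-1<r<1,\\
-1&\text{if }-\rho<r\le-1.
\end{cases}
\]
Fix a dyadic rational $\delta>0$ with two properties. Any two distinct numbers among $\pm1$, $\pm\rho$, and the $x_i^l$ differ by more than $4\delta$. Moreover, if $G(x^l)<0$, then $G$ is negative at all points within distance $\delta$ of $x^l$ in the maximum norm. For a dyadic rational $\eta\in(0,\delta]$ and $\tau\in\{+1,-1\}$, define $h^{l,\tau}\in\R^n$ by
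\[
h_i^{l,\tau}=\begin{cases}
\eta&\text{if }\tau\, d_i(x_i^l)=+1,\\
-\delta&\text{if }\tau\, d_i(x_i^l)=-1,\\
0&\text{if }d_i(x_i^l)=0.
\end{cases}
\]
The two shifts move each coordinate in opposite directions, but in both of them the upward steps can be made much shorter than the downward steps. We only consider $m$ so large that $\delta$ and $\eta$ are multiples of $2^{-m}$ and $\|z_m^l-x^l\|_\infty<\eta/2$ for all $l$. A coordinate of $z_m^l$ that is moved by $h^{l,\tau}$ then lies in $(-\rho,\rho)$ both before and after the move. In particular, $z_m^l+h^{l,\tau}\in L_m$.

\medskip\noindent\emph{Step 2: Both shifts are feasible.}
We claim that $z_m^l+h^{l,\tau}\in A_m$ for all $l$ and $\tau$, provided that $\eta$ is small enough and $m$ is then large enough. Write $x=x^l$, $z=z_m^l$, and $h=h^{l,\tau}$. There are three cases.

If $G(x)<0$, then $G(x+h)<0$ by the choice of $\delta$, and so $G(z+h)<0$ for large~$m$.

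Next, let $G(x)=0$ and $\mu(x)<\rho$. Let $x'$ result from $x$ by making only the downward steps of $h$. None of $\mu$, $\omega$, and $-\beta$ is larger at $x'$ than at $x$, and we show that one of them is smaller. If $\mu(x)<1$, then $x$ is critical and $\chi$ takes both values on $e(x)$. So some coordinate in $(-1,1)$ moves down, and $-\beta$ decreases. If $\mu(x)\ge1$, then $\omega(x)=-\mu(x)\in(-\rho,-1]$. For $\tau=-1$, all coordinates equal to $\mu(x)$ move down, and $\mu$ decreases. For $\tau=+1$, all coordinates equal to $\omega(x)$ move down, and $\omega$ decreases. Hence $G(x')<0$. By continuity, $G(x+h)<0$ for small $\eta$, and then $G(z+h)<0$ for large~$m$.

Finally, let $G(x)=0$ and $\mu(x)>\rho$. Then $\omega(x)=-\mu(x)<-\rho$. For large $m$, also $\mu(z)>\rho$ and $\omega(z)<-\rho$. The maximum of $z$, and its minimum over each winning coalition, thus lie outside $[-\rho,\rho]$ and are unaffected by $h$. Since $\beta$ vanishes at both $z$ and $z+h$, we have $G(z+h)=G(z)\le0$. This proves the claim.

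\medskip\noindent\emph{Step 3: Both shifts are trivial.}
Fix $\eta$ and $m$ as in Step~2 and write $S=S_m$ and $z^l=z_m^l$. Let
\[
X=S(A_m),\qquad X^+=\{z^l+h^{l,+1}:l\le k\},\qquad X^-=\{z^l+h^{l,-1}:l\le k\}.
\]
We construct a similarity $\varphi:X^-\cup X\to X\cup X^+$ that maps each $z^l+h^{l,-1}$ to $z^l$ and each $z^l$ to $z^l+h^{l,+1}$. For a voter $i$ and a value $r\in\{x_i^1,\dots,x_i^k\}$, let $Z=\{z_i^l:x_i^l=r\}$. As $Z$ has diameter less than $\eta\le\delta$, the set $Z-\delta$ lies entirely below $Z$, which lies entirely below $Z+\eta$.
\begin{itemize}
\item If $d_i(r)=+1$, let $\varphi_i$ translate $Z-\delta$ onto $Z$ and $Z$ onto $Z+\eta$.
\item If $d_i(r)=-1$, let $\varphi_i$ translate $Z$ onto $Z-\delta$ and $Z+\eta$ onto $Z$.
\item If $d_i(r)=0$, let $\varphi_i$ be the identity on $Z$.
\end{itemize}
All these sets lie within $2\delta$ of $r$, so different values of $r$ do not interfere. Each $\varphi_i$ is therefore well-defined and strictly increasing, and $\varphi$ is as required.

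By Step~2, both $X^-\cup X$ and $X\cup X^+$ lie between $X$ and $A_m$. So $S$ chooses $X$ from both, by~$\ha$. Invariance now gives
\[
\varphi(X)=\varphi\bigl(S(X^-\cup X)\bigr)=S(X\cup X^+)=X.
\]
Thus $\varphi_i$ maps the finite set of $i$th coordinates of $X$ onto itself. Being strictly increasing, it fixes each of them. It follows that $d_i(x_i^l)=0$ for all $i$ and $l$, and hence that every coordinate of every point in $X$ has absolute value greater than~$1$.

\medskip\noindent\emph{Step 4: An unchosen core alternative.}
By Step~3, $0\notin X$, and the voters who prefer a point $z\in X$ to $0$ are exactly those with $z_i>1$. If they formed a winning coalition, we would have $\mu(z)\ge\omega(z)>1$ and so $G(z)>0$, which is impossible as $z\in A_m$. Hence $0$ is in the $\W$-core of $X\cup\{0\}$. But $S(X\cup\{0\})=X$ by $\ha$, which contradicts admissibility.
\end{proof}

Together, the two bounds yield our characterization.

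\begin{theorem}\label{thm:main}
For every simple game $\W$ and every positive integer $k$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some $k$-bounded set-rationalizable SCF respects $\W$.
\item[(ii)] Some $k$-bounded, self-stable, neutral, and Pareto-optimal SCF satisfies IIA and extends~$\W$.
\item[(iii)] $k\ge\sigma(\W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} shows that (iii) implies (ii), which clearly implies (i). Since $U$ is infinite, the preferences on any grid occur within some profile. An SCF as in (i) therefore induces an admissible choice function on every grid, and (iii) follows from Theorem~\ref{thm:lower}.
\end{proof}

In view of Lemma~\ref{lem:sigma}, we obtain the exact number of winners that majority rule requires.

\begin{corollary}\label{cor:condorcet}
For $2q-1$ or $2q$ voters, a $k$-bounded set-rationalizable Condorcet extension exists if and only if
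\[
k\ge\binom{2q-1}{q}.
\]
In this case, there is one that is self-stable, neutral, and Pareto-optimal and satisfies IIA. The same holds for extensions of a weighted majority game without ties, with the number of minimal winning coalitions in place of $\binom{2q-1}{q}$.
\end{corollary}

For $3$, $5$, $7$, and $9$ voters, the optimal bounds are $3$, $10$, $35$, and $126$. In general they are of order $2^n/\sqrt n$.

\section{Veto Power}

So far, the simple game was given. We now start from an SCF and ask which distributions of power are compatible with small choice sets.

\begin{definition}
Given an SCF $f$, a non-empty coalition $K$ has a \emph{veto against} alternative $a$ if $f(R,A)\neq\{a\}$ whenever $A$ contains an alternative that all members of $K$ prefer to $a$. We write $\V_a$ for the family of these coalitions.
\end{definition}

If $f$ is Pareto-optimal, each $\V_a$ is a simple game. If $f$ is neutral, $\V_a$ does not depend on $a$, and we simply say that its members have a \emph{veto}. The next lemma adapts the familiar field expansion argument.

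\begin{lemma}\label{lem:veto}
Let $f$ be a self-stable and Pareto-optimal SCF that satisfies IIA. If $a$ is in the $\V_a$-core of $A$ under profile $R$, then $f(R,A)=\{a\}$.
\end{lemma}

\begin{proof}
Say that \emph{$a$ resists $(K,b)$} if $\{a\}$ is chosen from $\{a,b\}$ when exactly the voters in $K$ prefer $b$ to $a$. This is well-defined by IIA. Suppose that $a$ resists $(K',b)$, and let $K\subseteq K'$ and $c\notin\{a,b\}$. Consider the following profile.
\[
\begin{array}{ccc}
K&K'\setminus K&N\setminus K'\\\midrule
b&b&a\\
c&a&b\\
a&c&c
\end{array}
\]
All voters prefer $b$ to $c$, so $c$ is not chosen from $\{a,b,c\}$. By $\ha$, the choice from $\{a,b,c\}$ equals that from $\{a,b\}$, which is $\{a\}$. By $\ha$ again, $a$ resists $(K,c)$. Repeating the argument with $b$ and $c$ exchanged shows that $a$ also resists $(K,b)$.

Now let $K\notin\V_a$. If $K$ is non-empty, there is a profile in which $\{a\}$ is chosen from a set containing some $b$ that all members of $K$ prefer to $a$. By $\ha$, $a$ resists $(K',b)$ for some $K'\supseteq K$. Hence $a$ resists $(K,c)$ for every $c\ne a$. If $K$ is empty, the same is true by Pareto-optimality. So if $a$ is in the $\V_a$-core of $A$, then $f(R,\{a,c\})=\{a\}$ for all $c\in A$, and repeated application of $\hg$ gives $f(R,A)=\{a\}$.
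\end{proof}

\begin{theorem}\label{thm:arrow}
Let $f$ be a $k$-bounded, self-stable, and Pareto-optimal SCF that satisfies IIA. For all but finitely many alternatives $a$, we have $\sigma(\V_a)\le k$, and some coalition of at most $1+\log_2k$ voters has a veto against $a$. If $f$ is neutral, this holds for all alternatives.
\end{theorem}

\begin{proof}
Suppose that $\sigma(\V_a)>k$ for infinitely many $a$. There are only finitely many simple games on $N$, so infinitely many of these alternatives have the same game $\V$. By Lemma~\ref{lem:veto}, $f$ respects $\V$ on the universe formed by these alternatives. This contradicts Theorem~\ref{thm:main}.

Now take a council for $\V_a$ of order at most $k$, and let $q$ be the size of a smallest committee. Under a uniformly random coloring of the seats with two colors, each committee is monochromatic with probability at most $2^{1-q}$. As some committee is always monochromatic, $k\,2^{1-q}\ge1$ (this is the argument of Erd\H os \cite{Erdos}). The holders of the seats of a smallest committee thus form a member of $\V_a$ with at most $q\le1+\log_2k$ voters. If $f$ is neutral, all games $\V_a$ coincide, so there are no exceptions.
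\end{proof}

For neutral SCFs and $k=1$, the vetoer is a dictator, as in Arrow's theorem. For general $k$, the trade-off can be stated exactly. Let $\kappa(q)$ be the least order of a sign-nonsingular hypergraph all of whose edges have at least $q$ vertices.

\begin{corollary}\label{cor:kappa}
Let $k$ and $q$ be positive integers. Then $k\ge\kappa(q)$ if and only if, for some number of voters, there is a $k$-bounded, self-stable, neutral, and Pareto-optimal SCF that satisfies IIA and under which no coalition of fewer than $q$ voters has a veto. Moreover, $\kappa(2)=3$, $\kappa(3)=7$, and
\[
2^{q-1}\le\kappa(q)\le\binom{2q-1}{q}\le4^{q-1}.
\]
\end{corollary}

\begin{proof}
Given such an SCF, Theorem~\ref{thm:arrow} provides a council of order at most $k$ whose committees have at least $q$ seats. Conversely, take a hypergraph that attains $\kappa(q)$ and let its vertices be the voters. It is a council for the game of all coalitions with at least $q$ members. Its council rule chooses $\{a\}$ from $\{a,b\}$ whenever fewer than $q$ voters prefer $b$, and has the other properties by Theorem~\ref{thm:upper}.

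The lower bound on $\kappa(q)$ was shown in the proof of Theorem~\ref{thm:arrow}, and the upper bound follows from Lemma~\ref{lem:sigma}. A hypergraph that is not 2-colorable has at least three edges if all its edges have at least two vertices, and at least seven if all have at least three \cite{EH}. Example~\ref{ex:triangle} attains the first bound. The Fano plane satisfies the assumptions of Lemma~\ref{lem:seymour} and hence attains the second.
\end{proof}

Thus, for large enough electorates, $k$ winners suffice to deny a veto to every coalition of at most $\frac12\log_2k$ voters, and the bound in Theorem~\ref{thm:arrow} is tight up to a factor of two.

\section{Concluding Remarks}

\begin{remark}[Anonymity]
A finite union $S=\bigcup_jS_j$ of self-stable choice functions is self-stable. Indeed, $S(A)\subseteq B\subseteq A$ implies $S_j(B)=S_j(A)$ for all $j$. If $S(A)=S(B)=X$, then $S_j(A)=S_j(X)=S_j(B)$, and hence $S_j(A\cup B)=S_j(A)$ for all $j$. Taking the union of a council rule for $\M_n$ over all permutations of the voters therefore yields an anonymous SCF with all the properties in Corollary~\ref{cor:condorcet} and at most $n!\binom{2q-1}{q}$ winners. We do not know the optimal bound under anonymity.
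\end{remark}

\begin{remark}[Strategyproofness]
The choice set of a council rule, and of its anonymous version, does not change when voters move an unchosen alternative $y$ down. To see this, insert a new alternative $y'$ at the new position of $y$ in each ranking, directly below $y$ if that position is unchanged. By Pareto-optimality and $\ha$, neither adding $y'$ nor subsequently removing $y$ affects the choice set. IIA and neutrality then give the claim. This property is known as set-monotonicity. For linear preferences, it implies strategyproofness with respect to Kelly's extension of preferences to sets \cite{Brandt15}.
\end{remark}

\begin{remark}[Dominating sets]\label{rem:dom}
Let $n$ be odd and let $X$ be chosen from $A$ by a set-rationalizable Condorcet extension. Every $y\in A\setminus X$ loses a majority contest to a member of $X$, as otherwise $y$ would be the Condorcet winner of $X\cup\{y\}$. So $X$ is a dominating set. Conversely, every dominating set contains the Condorcet winner if there is one. By Theorem~\ref{thm:main}, selecting dominating sets in accordance with $\ha$ therefore requires size $\Theta(2^n/\sqrt n)$ in the worst case, as opposed to $\Theta(n\log n)$ without $\ha$ \cite{ABKKW,AY}. For five voters, we obtain dominating sets of size at most $10$, which may be compared with Fidler's bound of $12$~\cite{Fidler}.
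\end{remark}

\begin{remark}[Stable sample compression]
Condition $\ha$ is also the defining property of stable compression maps in learning theory \cite{BHMZ}. Stability is known to be costly there too, with lower bounds that are quadratic \cite{BCIM} and even exponential in the VC dimension (the latter due to Wu, as reported in \cite{Proper}). Those bounds concern specially constructed concept classes, whereas Theorem~\ref{thm:main} is an exact result for given voting games.
\end{remark}

\begin{remark}[Even cycles]
Up to a permutation of its rows, a sign-nonsingular zero-one matrix is the identity plus the adjacency matrix of a loopless digraph without directed cycles of even length \cite{BMQ,BS}. So $\kappa(q)$ is the least order of such a digraph with minimum out-degree at least $q-1$. That these digraphs exist for every $q$ was first shown by Thomassen \cite{Thomassen}, and we claim no novelty for the exponential growth of $\kappa$. Corollary~\ref{cor:kappa} turns any sharper estimate of $\kappa$ into a sharper veto theorem.
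\end{remark}

\begin{remark}[Number of alternatives]
For a fixed council, the council rule can be computed in polynomial time by checking the at most $(k|A|)^k$ guesses in the proof of Lemma~\ref{lem:ordinal}. The lower bound is witnessed by a single finite profile, so Theorem~\ref{thm:main} also holds for finite universes that are sufficiently large in terms of $n$ and $k$. Since the proof uses Ramsey theory and a limit argument, it gives no useful estimate of that size. In particular, it leaves open how many winners are needed when there are many voters and comparatively few alternatives.
\end{remark}

\end{document}
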